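# Stochastic Dueling Bandits with Compromised Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Corruption-robust dueling bandit algorithms can ignore any amount of corruption between suboptimal arms. Their guarantees become vacuous, however, once a single pair containing the best arm is corrupted persistently. We determine the cost of tolerating such pairs. An adaptive adversary may reverse arbitrarily many outcomes, provided they lie on at most $f$ pairs, where $f$ is known. Under strong stochastic transitivity and the stochastic triangle inequality, $f=1$ already forces linear regret. Under the Bradley–Terry–Luce (BTL) model with scores in $[0,1]$, with $K$ arms, horizon $T$ and $T\ge K\ge 4f\ge4$, we show that the minimax regret is
$$\sqrt{KT}+f^{1/3}T^{2/3}+\min\{f^{1/4}T^{3/4},\,f\sqrt T\}+\min\Big\{\frac{fT}{K},\,\frac{fT^{2/3}}{K^{1/3}}\Big\}$$
up to a factor $O(\sqrt{\ln T})$. In particular, for fixed $K\ge4$, one compromised pair raises the exponent of $T$ from $1/2$ to $2/3$. In the same model with $K\ge 2f+2$, we also determine the asymptotic gap-dependent regret up to factors polynomial in $f$, at instances whose best score is below 1.

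**Keywords:** Dueling Bandits, Adversarial Corruptions, Bradley–Terry–Luce Model, Lower Bounds

## 1. Introduction

A dueling bandit algorithm repeatedly selects two of $K$ arms and observes a noisy comparison between them. Agarwal, Agarwal and Patil (2021) studied this problem when an adversary can reverse some outcomes. Their regret bound depends only on the number $C_1$ of reversals on pairs that contain the Condorcet winner, so all other pairs may be corrupted for free. Saha and Gaillard (2022) obtained the sharper expected regret $O(C_1+\sum_i \ln T/\Delta_i)$, where the $\Delta_i$ are the gaps of the suboptimal arms.

These bounds say nothing when corruption is narrow but persistent. A seller who always rigs the comparison between its product and the best product touches only one pair, yet makes $C_1$ linear in $T$.

Agarwal et al. (2021) asked whether the dependence on corruption improves under strong stochastic transitivity (SST), the stochastic triangle inequality (STI), or the BTL model. We study the following form of their question: can a few arbitrary pairs be exempted from the corruption count altogether, and at what price?

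### 1.1. Problem (Informal)

We keep the protocol and the regret of Agarwal et al. (2021), and change only the constraint on the adversary. A pair is *compromised* if its outcome is ever reversed. The adversary may compromise at most $f$ pairs and may choose them as play unfolds. The player knows $f$ but not the pairs.

### 1.2. Overview of Results

Simple examples delimit the problem (Appendix C). Regret is linear in each of the following cases:

- under SST and STI, with $f=1$;
- under BTL, with $K\le 2f+1$;
- under BTL, if all pairs of suboptimal arms remain free and one pair containing the winner becomes free as well.

We therefore consider BTL with $K\ge 2f+2$. Order the gaps as $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$. Let $\Psi$ be the expression displayed in the abstract, and put
$$H_k=\sum_{i=2}^K\frac{\max\{\Delta_i,\Delta_k\}}{\Delta_i^2}.$$

**Theorem 1 (Informal)** *Consider BTL instances with scores in $[0,1]$ and a known $f\ge1$.*

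1. *For $T\ge K\ge4f$, the minimax regret is $\Omega(\Psi)$ and $O(\Psi\sqrt{\ln T})$.*
2. *For $K\ge2f+2$ and any instance with best score below 1, the optimal coefficient of $\ln T$ against the worst adversary is $H_{2f+2}$, up to factors polynomial in $f$. Any algorithm that tolerates $f$ pairs with subpolynomial regret pays $\Omega(H_{f+2}\ln T)$ on such an instance, even when nothing is corrupted.*

All six monomials in $\Psi$ are needed. If $f$ and $K$ are of order $T^x$ and $T^y$, they determine the rate, in order, at $(x,y)=(0,0.5)$, $(0,0.1)$, $(0.5,0.7)$, $(0.3,0.55)$, $(0.55,0.6)$ and $(0.3,0.35)$.

For $f=1$, the second part is tight up to absolute constants, and the answer involves the gap of the fourth-best arm. It also shows that tolerating one pair is incompatible with the usual $O(\sum_i\ln T/\Delta_i)$ bound on clean data. For the scores $(\frac12+\epsilon,\frac12,0,0)$, the usual coefficient has order $1/\epsilon$, whereas $H_3$ has order $1/\epsilon^2$.

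The reason for these rates is that the direct comparison of two good arms can no longer be trusted. They must be compared through common opponents, and when few arms are good, those opponents are expensive. Randomization does not remove this difficulty. Once the player samples a pair repeatedly, the adversary can compromise it.

Our main technical step quantifies this (Lemma 6). Suppose the player adaptively spreads $N$ duels of one arm over $m$ opponents. The adversary can conceal a change of order $\epsilon$ in that arm's score while compromising only $O(\epsilon m+\epsilon\sqrt{mN})$ pairs in expectation. It sees neither future outcomes nor the current action. It takes over a pair when the running maximum of that pair's likelihood ratio crosses a random threshold.

### 1.3. Related Work

The closest regret bounds are those of Agarwal et al. (2021) and Saha and Gaillard (2022), which follow work on classical bandits by Lykouris et al. (2018) and Gupta et al. (2019). Structured dueling bandits with corruption were studied by Di et al. (2024), Cheng et al. (2024) and Oh (2026). These works measure the amount of corruption, which can be linear in $T$ in our setting.

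The closest model is the offline one of Agarwal, Agarwal, Khanna and Patil (2020). They recover BTL scores when the data on some pairs are adversarial, and they characterize identifiability through cuts. Our threshold $K\ge2f+2$ reflects the same obstruction. Acharya et al. (2018) and Dang and Huang (2024) study maximum selection with adversarial answers on close pairs and on corrupted elements, respectively. None of these three works considers regret.

Several ingredients come from elsewhere. Paying for information is a familiar source of $T^{2/3}$ regret, for example in partial monitoring (Bartók et al., 2014) and in Borda dueling bandits (Saha et al., 2021). Our algorithm combines phased elimination (Even-Dar et al., 2006), random opponents (Yue and Joachims, 2011), and trimmed means of batch averages (Yin et al., 2018).

The square root in Lemma 6 has the same origin as in the lower bound for untrusted batches of Qiao and Valiant (2018). It also resembles adaptive attacks on coin flipping (Haitner and Karidi-Heller, 2020). Our construction must work online, for sample sizes chosen by the player, and must imitate an instance that is itself uncorrupted.

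### 1.4. Organization

Section 2 defines the model. Sections 3 and 4 give the algorithm and its analysis. Section 5 proves the lower bounds, and Section 6 concludes. The appendices contain standard inequalities, one deferred proof, and the examples with linear regret.

## 2. Problem Setting

An *instance* is a vector $\theta\in[0,1]^K$ with a unique maximizer $i^*$. Arm $i$ beats arm $j$ with probability $\mu_{ij}=\sigma(\theta_i-\theta_j)$, where $\sigma(x)=1/(1+e^{-x})$. Round $t$ proceeds as follows.

1. Nature draws independent outcomes $Z^t_{ij}\sim\mathrm{Bernoulli}(\mu_{ij})$ for $i<j$, and sets $Z^t_{ji}=1-Z^t_{ij}$.
2. The adversary sees these outcomes and all earlier rounds. It reverses the outcomes of some pairs, producing $\widetilde Z^t$.
3. The player selects $(u^t,v^t)$, possibly at random, and observes $\widetilde Z^t_{u^tv^t}$. A duel of an arm with itself returns $1/2$.

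An *$f$-pair adversary* makes all its reversals, observed or not, on at most $f$ unordered pairs. It knows the instance and the algorithm, and may randomize. The player knows $K$, $T$ and $f\ge1$. With $\Delta_i=\mu_{i^*i}-1/2$, define
$$\mathcal R^T=\sum_{t=1}^T(\Delta_{u^t}+\Delta_{v^t}),\qquad W^T(\theta)=\sup_{f\text{-pair adversaries}}\mathbb E\,\mathcal R^T .$$
The minimax regret is the infimum over algorithms of $\sup_\theta W^T(\theta)$. Whenever $H_k$ appears, arms are numbered by decreasing score.

For $-1\le y\le x\le1$ we have
$$\frac{x-y}{6}\le\sigma(x)-\sigma(y)\le\frac{x-y}{4}.\tag{1}$$
Thus the score gap $g_i=\theta_{i^*}-\theta_i$ satisfies $g_i/6\le\Delta_i\le g_i/4$. All $\mu_{ij}$ lie in $[1/4,3/4]$. For $p,q$ in this interval, the Bernoulli relative entropy satisfies
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le6(p-q)^2.\tag{2}$$

We write $\Psi=rT$, where $r=r_1+r_2+r_3+r_4$ and
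$$r_1=\sqrt{\frac KT},\quad r_2=\Big(\frac fT\Big)^{1/3},\quad r_3=\min\Big\{\Big(\frac fT\Big)^{1/4},\frac f{\sqrt T}\Big\},\quad r_4=\min\Big\{\frac fK,\frac f{(KT)^{1/3}}\Big\}.$$
The symbol $\lesssim$ hides absolute constants only.

## 3. Algorithm

Our algorithm, Elimination by Common Opponents (ECO), is built from a test with three inputs: a set $S$ of candidates, a set $Q\supseteq S$ of opponents, and an accuracy $\epsilon$. Put
$$L=4\ln T,\qquad m=|Q|\ge2f+2,\qquad h=m-1-2f.$$
For distinct $i,i'\in S$, the test computes an estimate $D(i',i)$ of the advantage of $i'$ over $i$. It works in one of two modes.

**Sparse mode ($m\ge96f/\epsilon$).** Play each $i\in S$ for $\lceil96^2L/\epsilon^2\rceil$ rounds, each time against a fresh uniform opponent from $Q$. Let $\hat b_i$ be its average outcome, and set $D(i',i)=\hat b_{i'}-\hat b_i$.

**Dense mode ($m<96f/\epsilon$).** For each $i\in S$ and $j\in Q\setminus\{i\}$, play $(i,j)$ for
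$$n=\Big\lceil\frac{96^2(mL+f^2\ln K)}{h^2\epsilon^2}\Big\rceil$$
rounds, in a fixed order. Let $\hat\mu_{ij}$ be the average outcome, and set $\hat\mu_{ii}=1/2$. From the $m-1$ numbers $\hat\mu_{i'j}-\hat\mu_{ij}$, $j\in Q\setminus\{i'\}$, discard the $f$ largest and the $f$ smallest. Let $D(i',i)$ be the mean of the remaining $h$ numbers.

In either mode, $\mathrm{Test}(S,Q,\epsilon)$ returns the arms $i\in S$ with $D(i',i)\le\epsilon/12$ for all $i'\in S\setminus\{i\}$. If there are none, it returns one arbitrary arm of $S$.

Let $\nu(\epsilon,m)$ be the number of rounds the test uses per candidate. Both quantities inside the ceilings exceed 1 in their respective modes, so
$$\nu(\epsilon,m)\lesssim\begin{cases}L/\epsilon^2&\text{in sparse mode},\\[2pt] (m/h)^2\,\big(L+(f^2/m)\ln K\big)/\epsilon^2&\text{in dense mode}.\end{cases}\tag{3}$$

A large opponent set dilutes the compromised pairs, but it may contain bad arms. ECO balances these effects by choosing its opponents from among the current and earlier candidate sets.

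**Algorithm 1: Elimination by Common Opponents (ECO)**

Set $S_1=[K]$. For phases $\ell=1,2,\dots$, with $\epsilon_\ell=2^{-\ell}$, do the following until round $T$.

1. Among the indices $a\le\ell$ with $|S_a|\ge2f+2$, choose one minimizing $\epsilon_a\,\nu(\epsilon_\ell,|S_a|)$.
2. Set $\Gamma_\ell=|S_\ell|\,\epsilon_a\,\nu(\epsilon_\ell,|S_a|)$.
3. If $|S_\ell|=1$ or $\Gamma_\ell\ge\epsilon_\ell T$, pick any $i\in S_\ell$ and play $(i,i)$ in all remaining rounds.
4. Otherwise, set $S_{\ell+1}=\mathrm{Test}(S_\ell,S_a,\epsilon_\ell)$.

## 4. Regret Analysis

**Theorem 2** *Let $T\ge K\ge2f+2$. For every instance $\theta$ and every $k$ with $2f+2\le k\le K$, ECO satisfies*
$$W^T(\theta)\lesssim\Big(\frac{k}{k-2f-1}\Big)^2H_k\,(\ln T+f\ln K).$$
*If also $K\ge4f$, then $W^T(\theta)\lesssim\Psi\sqrt{\ln T}$.*

The coefficient of $\ln T$ is therefore $O(f^2H_{2f+2})$. It is also $O(H_{4f})$ when $K\ge4f$.

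We first state the accuracy of the test, which is proved in Appendix B. We then bound the regret in terms of the $\Gamma_\ell$.

**Lemma 3** *Fix an $f$-pair adversary, and condition on the history before a test that finishes by round $T$. With probability at least $1-4K^2e^{-L}$, all distinct $i,i'\in S$ satisfy*
$$\min_{j\in Q}(\mu_{i'j}-\mu_{ij})-\frac\epsilon{24}\le D(i',i)\le\max_{j\in Q}(\mu_{i'j}-\mu_{ij})+\frac\epsilon{24}.$$

Let $\mathcal E$ be the event that this holds in every completed test. There are at most $T$ tests and $K\le T$, so $\Pr(\neg\mathcal E)\le4/T$. Hence $\neg\mathcal E$ contributes $O(1)$ to the expected regret, which both bounds of Theorem 2 absorb.

**Lemma 4** *On $\mathcal E$, every arm of $S_\ell$ has $g_i\le2\epsilon_\ell$, and $S_{\ell+1}$, if defined, contains every arm with $g_i\le\epsilon_\ell/6$. Moreover, summing over the phases that are reached,*
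$$\mathcal R^T\le\sum_{\ell:\,|S_\ell|\ge2}\min\{\Gamma_\ell,\epsilon_\ell T\}.\tag{4}$$

**Proof** We use induction on $\ell$. Initially all arms are present and $g_i\le1=2\epsilon_1$.

An arm with $g_i\le\epsilon_\ell/6$ belongs to $S_\ell$ by induction. By (1), it satisfies $D(i',i)\le g_i/4+\epsilon_\ell/24\le\epsilon_\ell/12$ for every $i'$, so it is kept. In particular, $i^*$ is always kept. A candidate with $g_i>\epsilon_\ell$ has $D(i^*,i)>\epsilon_\ell/6-\epsilon_\ell/24>\epsilon_\ell/12$, so it is removed.

Each duel in the test of phase $\ell$ costs at most $(2\epsilon_\ell+2\epsilon_a)/4\le\epsilon_a$. The test therefore costs at most $\Gamma_\ell$. Stopping in Step 3 costs at most $\epsilon_\ell T$, and costs nothing if $|S_\ell|=1$. When $|S_\ell|\ge2$, the algorithm takes the option with the smaller bound. ∎

**Proof (of Theorem 2)** We work on $\mathcal E$.

*Gap-dependent bound.* In phase $\ell$, let $a\le\ell$ be the largest index with $|S_a|\ge k$. If $a<\ell$, then one of the $k$ best arms is missing from $S_{a+1}$, so $g_k>\epsilon_a/6$ by Lemma 4. In all cases, $\epsilon_a\le\epsilon_\ell+6g_k$.

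This index is eligible in Step 1, and $m/(m-2f-1)$ decreases in $m$. Put $\kappa=(k/(k-2f-1))^2(L+f\ln K)$. Then (3) gives
$$\Gamma_\ell\lesssim\kappa\,|S_\ell|\,\frac{\epsilon_\ell+g_k}{\epsilon_\ell^2}.$$
If $|S_\ell|\ge2$, at least half of its arms are suboptimal. Arm $i$ belongs to $S_\ell$ only if $\epsilon_\ell\ge g_i/2$. Hence (4) yields
$$\mathcal R^T\lesssim\kappa\sum_{i\ge2}\ \sum_{\ell:\,\epsilon_\ell\ge g_i/2}\frac{\epsilon_\ell+g_k}{\epsilon_\ell^2}\lesssim\kappa\sum_{i\ge2}\frac{g_i+g_k}{g_i^2}\lesssim\kappa H_k .$$

*Minimax bound.* Assume $K\ge4f$, and note that $m/h\le4$ whenever $m\ge4f$. Fix a phase with $\epsilon=\epsilon_\ell\ge96r$, and put $s=|S_\ell|$. We claim that
$$\Gamma_\ell\lesssim Lr^2T/\epsilon.\tag{5}$$

We always have $K\le r^2T$ and $f\le r^3T$. We also have the implication
$$K<96f/\epsilon\quad\Longrightarrow\quad f^3/K\le r^3T\ \text{ and }\ f^2\le r^2T.\tag{6}$$
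Indeed, its hypothesis gives $r<f/K$, which forces $r_4=f/(KT)^{1/3}\le r$. This is the first conclusion. Multiplying it by $K/f<1/r$ gives the second.

We prove (5) by exhibiting an eligible index $a$ in each of four cases.

Case 1: $s\ge96f/\epsilon$. Take $a=\ell$. The mode is sparse, so $\Gamma_\ell\lesssim sL/\epsilon\le Lr^2T/\epsilon$.

Case 2: $s<4f$. Take $a=1$. By (3) and (6), in either mode, $\Gamma_\ell\lesssim f\nu(\epsilon,K)\lesssim Lr^3T/\epsilon^2\le Lr^2T/\epsilon$.

Case 3: $4f\le s<96f/\epsilon$ and $f^2\le r^2T$. Take $a=\ell$. Then $\Gamma_\ell\lesssim(s+f^2)L/\epsilon\lesssim Lr^2T/\epsilon$.

Case 4: $4f\le s<96f/\epsilon$ and $f^2>r^2T$. Here $r<f/\sqrt T$, so $r_3=(f/T)^{1/4}$ and $f\le r^4T$. Take $a=1$. By (6) the mode is sparse, so
$$\Gamma_\ell\lesssim sL/\epsilon^2\lesssim fL/\epsilon^3\le Lr^4T/\epsilon^3\le Lr^2T/\epsilon.$$

This proves (5). In (4), apply (5) to the phases with $\epsilon_\ell\ge96r\sqrt L$, and use the bound $\epsilon_\ell T$ for the others. Both sums are geometric and are $O(rT\sqrt L)$. ∎

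## 5. Lower Bound

**Theorem 5** *If $T\ge K\ge4f$, every algorithm satisfies $\sup_\theta W^T(\theta)\ge\Psi/3072$.*

The *transcript* is the sequence of the player's choices and observations. We say that the adversary *displays* probability $p$ on a pair if it replaces that pair's outcome by a fresh $\mathrm{Bernoulli}(p)$ draw. It does so by reversing the outcome whenever the two differ.

The next lemma conceals an increase in the score of one arm $i$. Its opponents are split into three groups. Pairs with the first group are compromised from the start, pairs with the second are compromised only when needed, and pairs with the third are left alone.

**Lemma 6** *Fix an algorithm. Let the instance $\theta'$ be obtained from the instance $\theta$ by raising $\theta_i$ by $2\epsilon>0$. Partition $[K]\setminus\{i\}$ into $A,B,U$ with $|A|\le f$, and with $|A|<f$ if $B\neq\emptyset$. Let $\mathbb P$ be the law of the transcript on $\theta$ without corruption. Let $N_B$ and $N_U$ be the expected numbers, under $\mathbb P$, of duels between $i$ and arms of $B$ and of $U$, respectively.*

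*Then there is an $f$-pair adversary on $\theta'$ whose transcript law $\mathbb P'$ satisfies $\mathbb P'(E)\ge\mathbb P(E)-\eta$ for every event $E$, where*
$$\eta=\epsilon\sqrt{N_U}+\frac{2\epsilon|B|+2\epsilon\sqrt{|B|N_B}}{f-|A|}.$$
*The second term is read as 0 if $B=\emptyset$.*

**Proof** Let $p_j$ and $q_j$ be the probabilities that $i$ beats $j$ under $\theta$ and $\theta'$, respectively. By (1), $0<q_j-p_j\le\epsilon/2$. For $j\in A$, the adversary always displays $p_j$ on $\{i,j\}$. We first describe its behavior on $B$ without a budget, and impose the budget at the end.

*Step 1: the rule for one pair.* Fix $j\in B$ and drop its index. Let $x$ be the string of outcomes observed so far on $\{i,j\}$, with 1 denoting a win for $i$. Let $p(x)$ and $q(x)$ be the probabilities of $x$ under independent $\mathrm{Bernoulli}(p)$ and $\mathrm{Bernoulli}(q)$ draws. Define
$$\Lambda(x)=\frac{q(x)}{p(x)},\qquad M(x)=\max_{x'\text{ prefix of }x}\Lambda(x'),\qquad w(x)=\frac{p}{q\,M(x)},\qquad\alpha(x)=w(x)\Lambda(x).$$
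Prefixes include the empty string and $x$ itself. Thus $w(x)\in(0,1)$ cannot increase when $x$ is extended, and $\alpha(x)\le p/q<1$. The latter gives $\alpha(x)q(y)\le p(y)$ for both $y\in\{0,1\}$. Hence
$$\psi(y\mid x)=\frac{p(y)-\alpha(x)q(y)}{1-\alpha(x)}$$
is a probability distribution on $\{0,1\}$.

Before play, the adversary draws $\xi$ uniformly from $[0,1]$, independently for each $j\in B$. Call the pair *captured* when its current string satisfies $\xi>w(x)$. A captured pair stays captured. In each round, the adversary displays $\psi(1\mid x)$ on a captured pair and leaves an uncaptured pair untouched. This rule uses only earlier rounds.

*Step 2: the law of the transcript.* For $x=y_1\cdots y_n$, let $\pi(x\mid\xi)$ be the product of the successive conditional probabilities of its symbols, given $\xi$. Its $t$-th factor is $q(y_t)$ if $\xi\le w(y_1\cdots y_{t-1})$, and is $\psi(y_t\mid y_1\cdots y_{t-1})$ otherwise. We claim that
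$$\int_0^{w(x)}\pi(x\mid\xi)\,d\xi=\alpha(x)p(x),\qquad\int_0^1\pi(x\mid\xi)\,d\xi=p(x).\tag{7}$$
If $\xi\le w(x)$, the pair was uncaptured at every prefix of $x$, so $\pi(x\mid\xi)=q(x)$. This gives the first identity. The second is trivial for the empty string, and follows by induction from
$$\int_0^1\pi(xy\mid\xi)\,d\xi=\alpha(x)p(x)\,q(y)+(1-\alpha(x))p(x)\,\psi(y\mid x)=p(x)p(y).$$

Let $x_j$ be the final string of $\{i,j\}$. Given all the $\xi_j$, the probability of a transcript is the product of three factors:

- the player's conditional action probabilities;
- the probabilities of the observations on pairs other than $\{i,j\}$, $j\in B$;
- the product $\prod_{j\in B}\pi_j(x_j\mid\xi_j)$.

Only the last factor depends on the $\xi_j$, so (7) has two consequences. First, the transcript has the law $\mathbb P^\sharp$ of an uncorrupted run on the preference matrix that has entry $q_j$ at $(i,j)$ for $j\in U$, and agrees with that of $\theta$ on all other pairs. Second, given the transcript, the event $\xi_j>w_j(x_j)$ has probability $1-\alpha_j(x_j)$.

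*Step 3: few pairs are captured.* Put $d=1-\Lambda/M\in[0,1]$, which is initially 0. A duel on the pair multiplies $\Lambda$ by $\lambda=q(y)/p(y)$, and changes $d$ to $\max\{0,1-(1-d)\lambda\}$.

Under $\mathbb P$, given the past, $\lambda$ has mean 1 and variance $(q-p)^2/(p(1-p))\le\frac32\epsilon^2$. The conditional expectation of the new value of $d^2$ is therefore at most
$$\mathbb E\big[(1-(1-d)\lambda)^2\big]=d^2+(1-d)^2\operatorname{Var}\lambda\le d^2+\tfrac32\epsilon^2.$$
In other rounds $d$ does not change. Summing over rounds, its final value satisfies $\mathbb E_{\mathbb P}\,d_j^2\le\frac32\epsilon^2N_j$, where $N_j$ is the expected number of duels on $\{i,j\}$ under $\mathbb P$.

We also have
$$1-\alpha_j=1-\frac{p_j}{q_j}(1-d_j)\le\frac{q_j-p_j}{q_j}+d_j\le2\epsilon+d_j.$$
Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E_{\mathbb P}\sum_{j\in B}\big(1-\alpha_j(x_j)\big)\le2\epsilon|B|+2\epsilon\sqrt{|B|N_B}.\tag{8}$$

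*Step 4: the budget.* Put $b=f-|A|$. The actual adversary follows the rule above until more than $b$ pairs are captured, and from that moment reverses nothing. It is an $f$-pair adversary.

In the process without a budget, let $X$ count the $j\in B$ with $\xi_j>w_j(x_j)$. Let $\phi$ be the conditional probability of $X>b$ given the transcript. If $B=\emptyset$, then $\phi=0$. Otherwise, Step 2 and Markov's inequality give $\phi\le\sum_{j\in B}(1-\alpha_j(x_j))/b$. The laws $\mathbb P$ and $\mathbb P^\sharp$ have the same support, so $\phi$ is defined under both.

When driven by the same randomness, the processes with and without a budget coincide on $\{X\le b\}$. Therefore
$$\mathbb P'(E)\ge\mathbb E_{\mathbb P^\sharp}\big[\mathbf 1_E(1-\phi)\big]\ge\mathbb P(E)-\mathbb E_{\mathbb P}\,\phi-\mathrm{TV}(\mathbb P,\mathbb P^\sharp).$$
The middle term is bounded using (8). By the chain rule and (2), $\mathrm{KL}(\mathbb P\|\mathbb P^\sharp)\le\frac32\epsilon^2N_U$. Pinsker's inequality then bounds the last term by $\epsilon\sqrt{N_U}$. ∎

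**Proof (of Theorem 5)** Let $R=\sup_\theta W^T(\theta)$. Fix $k\in\{1,2,3,4\}$ and put $\epsilon=r_k/16$. Since $f\le K\le T$, we have $\epsilon\le1/16$. We show that $R\ge\epsilon T/48$. Taking the largest $r_k$ then gives $R\ge rT/3072$.

Suppose instead that $R<\epsilon T/48$. For an integer $1\le s\le K-1$ chosen below, consider the instance $\theta$ with:

- arm 1, of score $\frac12+\epsilon$;
- $s$ *contenders*, of score $\frac12$;
- $K-1-s$ *outsiders*, of score 0.

The *peers* of a contender are arm 1 and the other contenders, so it has $s$ peers. On $\theta$ without corruption, let $N_{\rm in}(i)$ and $N_{\rm out}(i)$ be the expected numbers of duels of contender $i$ with its peers and with outsiders.

Contenders have gap at least $\epsilon/6$, and outsiders have gap at least $1/12$. Thus
$$\sum_{\text{contenders }i}\Big(\frac\epsilon6N_{\rm in}(i)+\frac1{12}N_{\rm out}(i)\Big)\le R<\frac{\epsilon T}{48}.$$
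Some contender $i$ therefore satisfies
$$N_{\rm in}(i)\le T/s,\qquad N_{\rm out}(i)\le\epsilon T/s.\tag{9}$$
Raise its score to $\frac12+2\epsilon$ to obtain $\theta'$. In each case below we choose $s$ and the partition in Lemma 6, and use (9) to check that $\eta\le1/2$.

Case $k=1$. Take $s=K-1$ and put all peers in $U$. Then $\eta\le\epsilon\sqrt{T/(K-1)}\le\sqrt2/16$.

Case $k=2$. Take $s=f$, and put the peers in $A$ and the outsiders in $U$. Then $\eta\le\sqrt{\epsilon^3T/f}=1/64$.

Case $k=3$. Take $s=\min\{K-1,\lfloor f/(16\epsilon)\rfloor\}\ge1$, and put the peers in $B$ and the outsiders in $U$. The second term of $\eta$ is at most
$$\frac{2\epsilon s+2\epsilon\sqrt T}{f}\le\frac18+\frac18.$$
If $s=K-1$, there are no outsiders and the first term vanishes. Otherwise $s\ge f/(32\epsilon)$, and the first term is at most $\sqrt{32\epsilon^4T/f}\le\sqrt{32}/256$.

Case $k=4$. If $f=1$, then $r_4\le r_2$, and the required bound follows from the case $k=2$. Otherwise take $s=\lfloor f/2\rfloor\ge f/3$, and put the peers in $A$ and the outsiders in $B$. Then $f-|A|\ge f/2$, so
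$$\eta\le\frac{4\epsilon K}f+4\sqrt{\frac{3\epsilon^3KT}{f^3}}\le\frac14+\frac{4\sqrt3}{64}<\frac12.$$

Now let $E$ be the event that $(1,1)$ is played in at least $T/2$ rounds. Lemma 6 gives $\mathbb P(\neg E)+\mathbb P'(E)\ge1/2$, so one of these two probabilities is at least $1/4$. Under $\theta$, every duel other than $(1,1)$ costs at least $\epsilon/6$. Under $\theta'$, the duel $(1,1)$ costs at least $\epsilon/6$. Hence
$$R\ge\frac14\cdot\frac T2\cdot\frac\epsilon6=\frac{\epsilon T}{48},$$
a contradiction. ∎

We turn to the gap-dependent bound. Fix $K$ and $f$. Call a family of algorithms, one for each horizon, *$f$-tolerant* if $W^T(\theta)\le T^{o(1)}$ for every instance $\theta$. By Theorem 2, ECO is $f$-tolerant when $K\ge2f+2$.

**Theorem 7** *Let $K\ge2f+2$, and let $\theta$ be an instance with best score $\theta_1<1$. Every $f$-tolerant family satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathcal R^T}{\ln T}\ge\frac{H_{f+2}}{108}$$
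*on $\theta$ without corruption. It also satisfies*
$$\liminf_{T\to\infty}\frac{W^T(\theta)}{\ln T}\ge\frac{H_{2f+2}}{108(f+1)}.$$

**Proof** We use the change-of-measure argument of Lai and Robbins (1985), as applied to duels by Komiyama et al. (2015).

Fix $i\ge2$, and obtain $\theta'$ by raising $\theta_i$ to $\theta_1+\min\{g_i,1-\theta_1\}$. The preference matrices $\mu$ and $\mu'$ differ only on pairs containing $i$, and there by at most $g_i/2\le3\Delta_i$. By (2), each such pair has relative entropy at most $54\Delta_i^2$.

On each of the two instances, let an adversary display the other instance's probabilities on a fixed set of at most $f$ pairs containing $i$. Take the two sets to be disjoint. The resulting transcript laws $\mathbb P$ and $\mathbb P'$ come from matrices that differ only on the set $J$ of the remaining pairs containing $i$.

Let $E$ be as in the previous proof. Tolerance gives $\mathbb P(\neg E)+\mathbb P'(E)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality and the chain rule then give
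$$\mathbb E_{\mathbb P}[\text{number of duels on }J]\ge(1-o(1))\frac{\ln T}{54\Delta_i^2}.\tag{10}$$

For the first claim, corrupt nothing on $\theta$. On $\theta'$, use the pairs joining $i$ to the $f$ lowest-numbered other arms. Every pair in $J$ then contains $i$ and contains an arm numbered at least $f+2$. Under $\theta$, it therefore costs at least $\max\{\Delta_i,\Delta_{f+2}\}$. Multiply (10) by this cost and sum over $i$. Each pair is counted at most twice, which proves the claim.

For the second claim, take $i=2$ and split the $2f$ pairs $\{2,j\}$, $j\in\{1,3,\dots,2f+1\}$, equally between the two adversaries. Every pair in $J$ costs at least $\Delta_{2f+2}$. Let $\rho=\liminf_T W^T(\theta)/\ln T$. Then (10) gives $\rho\ge\Delta_{2f+2}/(54\Delta_2^2)$, and the first claim gives $\rho\ge H_{f+2}/108$. The sums $H_{2f+2}$ and $H_{f+2}$ differ only in the $2f$ terms with $i\le2f+1$, so
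$$H_{2f+2}\le H_{f+2}+2f\,\frac{\Delta_{2f+2}}{\Delta_2^2}\le108(f+1)\rho.$$
∎

## 6. Conclusion

With bounded scores, the BTL model allows a player to withstand unlimited corruption on a few arbitrary pairs, which SST and STI do not. For $T\ge K\ge4f$, we determined the minimax cost of doing so up to a factor $O(\sqrt{\ln T})$. The exemption of suboptimal pairs in earlier work preserves the usual stochastic regret bound, whereas exempting even one arbitrary pair does not.

Some gaps remain. We have not determined the minimax rate for $2f+2\le K<4f$, and our gap-dependent bounds differ by a factor polynomial in $f$. ECO also assumes that the pairs outside the compromised set are entirely clean. It would be useful to tolerate an additional, unknown number of reversals on those pairs, and to find the right dependence on the range of the scores.

## Appendix A. Standard Inequalities

We use the following facts; see, for example, Lattimore and Szepesvári (2020).

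**Azuma–Hoeffding.** If $X_1,\dots,X_N$ are adapted to a filtration $(\mathcal F_t)$, and each takes values in a fixed interval of length $c$, then
$$\Pr\Big(\Big|\sum_t\big(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]\big)\Big|>y\Big)\le2e^{-2y^2/(Nc^2)}.$$

**Chain rule.** Let $\mathbb P$ and $\mathbb P'$ be the transcript laws of one algorithm on preference matrices $\mu$ and $\mu'$, without corruption. If $n_{ij}$ counts the duels on $\{i,j\}$, then
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_{i<j}\mathbb E_{\mathbb P}[n_{ij}]\,\mathrm{kl}(\mu_{ij},\mu'_{ij}).$$

**Pinsker and Bretagnolle–Huber.** For any two laws and any event $E$,
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb P')/2},\qquad\mathbb P(\neg E)+\mathbb P'(E)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$

## Appendix B. Proof of Lemma 3

**Sparse mode.** Let $b_i=\frac1m\sum_{j\in Q}\mu_{ij}$. In each round, at most $f$ outcomes are reversed, and this happens before the uniform opponent is drawn. Given the earlier rounds, the mean of an observation for arm $i$ is therefore within $f/m\le\epsilon/96$ of $b_i$.

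By Azuma–Hoeffding, $\hat b_i$ is within $\epsilon/96$ of the average of these conditional means, except with probability $2e^{-2L}$. After a union bound over $S$, every $D(i',i)$ is within $\epsilon/24$ of $b_{i'}-b_i$. The latter is an average of the differences $\mu_{i'j}-\mu_{ij}$, as required.

**Dense mode.** Fix $i\ne i'$. For $j\in Q\setminus\{i'\}$, put $\widetilde Y_j=\hat\mu_{i'j}-\hat\mu_{ij}$. Let $Y_j$ be the same quantity computed from nature's outcomes, and let $e_j=Y_j-(\mu_{i'j}-\mu_{ij})$.

The schedule is fixed when the test begins. For a fixed index set $F$, the sum $\sum_{j\in F}e_j$ thus consists of at most $2n|F|$ independent centered terms, each with range $1/n$. Consequently,
$$\Pr\Big(\Big|\sum_{j\in F}e_j\Big|>\sqrt{|F|z/n}\Big)\le2e^{-z}.$$
Apply this to the full index set with $z=L$. Apply it also to each of the at most $K^{2f}$ sets of size $2f$, with $z=L+2f\ln K$. Every set of size $h$ is the complement of a set of size $2f$. So, except with probability $4e^{-L}$, every $F$ of size $h$ satisfies
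$$\Big|\sum_{j\in F}e_j\Big|\le\sqrt{\frac{mL}n}+\sqrt{\frac{2fL+4f^2\ln K}n}\le4\sqrt{\frac{mL+f^2\ln K}n}\le\frac{h\epsilon}{24}.\tag{11}$$

The index $j=i$ uses only the pair $\{i',i\}$. Every other index $j$ uses $\{i',j\}$ and $\{i,j\}$. No pair is used by two indices, so the lists $\widetilde Y$ and $Y$ differ in at most $f$ positions. Their order statistics therefore satisfy
$$Y_{(t-f)}\le\widetilde Y_{(t)}\le Y_{(t+f)}\qquad\text{for }f<t\le f+h.$$
Averaging over these $t$ places $D(i',i)$ between the mean of the $h$ smallest $Y_j$ and the mean of the $h$ largest. Since (11) holds for every set of size $h$, it gives the claimed bounds however the compromised pairs were chosen. A union bound over $(i',i)$ completes the proof. ∎

## Appendix C. Settings with Linear Regret

Recall that SST and STI require an order on the arms in which earlier arms are preferred, and such that whenever $i$ precedes $j$ and $j$ precedes $k$,
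$$\max\{\mu_{ij},\mu_{jk}\}\le\mu_{ik}\le\mu_{ij}+\mu_{jk}-\tfrac12.$$

**Proposition 8** *Let $K\ge2$. Every algorithm has worst-case expected regret at least $T/12$ in each of the following settings:*

1. *matrices satisfying SST and STI, against 1-pair adversaries;*
2. *BTL instances, against $f$-pair adversaries with $K\le2f+1$;*
3. *BTL instances, against adversaries that may compromise all pairs of suboptimal arms and one pair containing the winner.*

**Proof** In each setting we give two environments with the same transcript law, such that every arm has gap at least $1/12$ in one of them. The two expected regrets then sum to at least $T/6$.

For the first setting, let earlier arms beat later arms with probability $3/4$, and use the orders $1,2,3,\dots,K$ and $2,1,3,\dots,K$. Both matrices satisfy SST and STI, and they differ only on $\{1,2\}$. In the first environment, the adversary displays the second matrix's probability on that pair. The second environment is uncorrupted.

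For the other two settings, take $\theta=(\frac12,0,0,\dots,0)$ and $\theta'=(\frac12,1,0,\dots,0)$. Their matrices differ only on the $K-1$ pairs containing arm 2.

In the second setting, split these pairs into two sets of size at most $f$. Each instance's adversary displays the other instance's probabilities on its own set.

In the third setting, leave $\theta'$ uncorrupted. On $\theta$, display the probabilities of $\theta'$ on all $K-1$ pairs. Only one of these pairs, $\{1,2\}$, contains the winner of $\theta$. ∎
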